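# The Limits of Adaptation in Nested Nonparametric Instrumental Variable Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proxy methods for short panels lead to a chain of inverse problems, called nested nonparametric instrumental variable regression (nested NPIV). Existing rates tune each stage with source exponents that are unknown in practice. For one inverse problem, the data can replace this knowledge at no cost. We prove that for nested problems they cannot, and we determine the cost exactly. For any number of stages and any family of source conditions of order at most one, we characterize the rates that a single estimator can guarantee over general function spaces. We do so both for the nested function and for its linear functionals. Adaptation loses a power of the sample size in mean square error. Relative well posedness is the exact condition that removes this loss. Two models may each permit root-$n$ inference although no estimator is root-$n$ consistent on both. Yet when the primal and dual chains are equally ill posed, inference adapts at no cost, even though estimation of the chains does not.

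## 1 Introduction and related work

When confounders are seen only through proxies, mediated and time varying treatment effects are identified by solving several integral equations in turn (Dukes et al., 2023; Ying et al., 2023). The solution of each equation is the outcome of the next. Meza and Singh (2025) call this problem nested NPIV. With two stages, they obtain the mean square rate $\delta^{2w(\beta_1)w(\beta_2)}$. Here $\delta$ is the critical radius of the function spaces, $\beta_k\le1$ is the source exponent of stage $k$, and $w(\beta)=\beta/(1+\beta)$ is their measure of well posedness. They also show that inference is multiply robust to ill posedness: easy inverse problems can compensate for hard ones.

These guarantees set the regularization using $(\beta_1,\beta_2)$, which describe an unknown function relative to an unknown operator. With one stage this is harmless, because a discrepancy principle recovers the same rates (Tan and Syrgkanis, 2026). With two stages, the noise in the second equation is the error made in the first, and its size is unknown. We ask what can be guaranteed when the analyst does not know which stages are ill posed.

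**Contributions.** Our first result is a necessary and sufficient condition for a family of mean square rates to be attained by one estimator (Theorem 1). With two stages, the rate
$$\delta^{\,8\{w(\beta_1)w(\beta_2)\}^2}$$
is attainable without knowing the exponents. No better rate that depends only on the product $w(\beta_1)w(\beta_2)$ is attainable. In particular, no tuning rule, for any estimator, recovers the known exponent rate for all exponents. Among link conditions of every order, relative well posedness is the only one under which tuning is free.

Our second result is the corresponding characterization for functionals (Theorem 2). It determines, apart from a boundary case, which unions of source conditions permit root-$n$ inference (Theorem 3). For a single inverse problem, robustness to ill posedness does not require knowing which problem is the easy one (Bennett et al., 2023). We prove that this property fails under nesting. We also give valid confidence intervals in cases where no adaptive nuisance guarantee is fast enough for the usual product rate argument.

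**Related work.** Systems with different instruments for different equations were studied by Ai and Chen (2007). Data driven tuning of a single NPIV is treated by Chen et al. (2025), Ghassami et al. (2025), and Tan and Syrgkanis (2026). We know of no adaptation theory for nested NPIV.

Several of our ideas have precedents elsewhere. Our pairwise conditions compute a between-class modulus in the sense of Cai and Low (2005), who found polynomial costs of adaptation for linear functionals in white noise. Selecting the most favorable model that is not refuted follows Lepski (1990). An unknown noise level is a classical obstacle to regularization (Bakushinskii, 1984), and Liu and Gao (2017) find a related obstacle when contamination and smoothness are both unknown.

We use the adversarial criterion of Dikkala et al. (2020) and, like Bennett et al. (2023), search among its near minimizers. Our inference procedure borrows calibration against several working models from Han and Wang (2013), and selection by stability from Cui and Tchetgen Tchetgen (2024). The lower bounds compare mixtures, as in Robins et al. (2009). They are worst case over function spaces of a given complexity, as in Gu et al. (2026).

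**Structure.** Section 2 states the model. Section 3 defines the estimator. Section 4 characterizes mean square rates, and Section 5 treats functionals. Proofs are in the appendices.

## 2 Model and examples

We observe $n$ independent copies of $(Y,V,B_1,C_1,\dots,B_K,C_K)$, where $K$ is fixed and $|Y|,|V|\le1$. A known function $D_k\in\{0,1\}$ of $C_k$ marks the subpopulation in which equation $k$ holds. Write $\|\cdot\|$ for the $\mathbb L_2$ norm, and define the orthogonal projections
$$\Pi_ku=D_k\,\mathbb E(u\mid C_k),\qquad \Pi_k'u=\mathbb E(u\mid B_k).$$

A *primal chain* $h=(h_1,\dots,h_K)$ consists of functions $h_k(B_k)$. A *dual chain* $q=(q_1,\dots,q_K)$ consists of functions $q_k(C_k)$ that vanish when $D_k=0$. We always set $h_0=Y$ and $q_{K+1}=V$. The true chains solve
$$\Pi_k(h_k^\circ-h_{k-1}^\circ)=0,\qquad \Pi_k'(q_k^\circ-q_{k+1}^\circ)=0,\qquad k=1,\dots,K. \tag{1}$$
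The targets are $h_K^\circ$ and $\theta^\circ=\mathbb E(Vh_K^\circ)$. The dual chain is needed only for $\theta^\circ$.

Let $T_k$ be $\Pi_k$ viewed as a map from the range of $\Pi_k'$ to the range of $\Pi_k$. Its adjoint $T_k^*$ is a restriction of $\Pi_k'$. Reversing the stages and exchanging $(h,Y,\Pi)$ with $(q,V,\Pi')$ turns any statement about one chain into a statement about the other. We call this its *mirror image*.

**Example 1** (Nested NPIV). Take $K=2$ and $D_1=D_2=1$. Then $(h_1^\circ,h_2^\circ)$ is the pair $(g_0,h_0)$ of Meza and Singh (2025).

**Example 2** (Proxy mediation analysis). Consider covariates $X$, treatment $D$, mediator $M$, and proxies $(Z,W)$. Take $B_1=(X,M,W)$, $C_1=(X,Z,M,D)$, and $D_1=D$. Take $B_2=(X,W)$, $C_2=(X,Z,D)$, $D_2=1-D$, and $V=1$. Then $h^\circ$ collects the outcome bridges and $q^\circ$ collects the treatment bridges. Under the assumptions of Dukes et al. (2023), $\theta^\circ=\mathbb E[Y^{\{1,M^{(0)}\}}]$.

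## 3 An adaptive estimator over general spaces

Let $\mathcal H_k$ be a space of functions of $B_k$ bounded by one, and let $\mathcal H=\prod_k\mathcal H_k$. Let $\mathcal F_k$ be a space of functions of $C_k$ that are bounded by two and vanish when $D_k=0$. We take $\mathcal F_k$ to be symmetric and to contain zero.

Throughout, $\delta=n^{-\alpha}$ with $0<\alpha<1/2$ is a known bound on the critical radius. The thresholds $\Lambda_0,\Lambda,\Lambda_1$ below are sufficiently large constants, chosen in that order. Suprema and selections are assumed measurable, and an algorithm with nothing to select returns zero.

The adversary estimates $\|\Pi_ku\|$ by
$$[u]_k=\Big\{\sup_{f\in\mathcal F_k}\mathbb E_n(2uf-f^2)\Big\}^{1/2}\le\|u\|_n,$$
where $\|\cdot\|_n$ is the empirical norm. The chains that nearly solve all equations form the set
$$\hat{\mathcal H}=\{h\in\mathcal H:\ \max_k\,[h_k-h_{k-1}]_k\le\Lambda_0\delta\}.$$

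A *profile* is a pair $s=(\beta,\gamma)\in(0,1]^K\times[0,1]^{K-1}$. It is a hypothesis about the source exponents $\beta$ and the degrees of relative well posedness $\gamma$. For two chains $h,\tilde h$, put
$$d_k=\|h_k-\tilde h_k\|_n+\delta,\qquad \tau_k=[h_k-\tilde h_k]_k+\delta .$$
We say that $h\in\hat{\mathcal H}$ *supports* $s$ if, for every $\tilde h\in\hat{\mathcal H}$:

- (a) $\tau_1\le\Lambda\delta$;
- (b) $d_k\le\Lambda\tau_k^{w(\beta_k)}$ for each $k$ such that $\|\tilde h_k\|_n\le\|h_k\|_n$;
- (c) $\tau_{k+1}\le\Lambda\tau_k^{\gamma_k}d_k^{1-\gamma_k}$ for each $k<K$.

Condition (b) is the observable content of a source condition: a rival with a smaller norm and a similar projection must be nearby.

The analyst chooses a set $\mathcal S$ of profiles and a desired exponent $\rho:\mathcal S\to[0,1]$. Partition the space of profiles into cubes of side $1/\lceil\log n\rceil$. From each cube that meets $\mathcal S$, choose a member of $\mathcal S$ at which $\rho$ is within $1/\log n$ of its supremum on the cube. Call the resulting finite set $\mathcal S_n$.

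**Algorithm 1** (Adaptive nested NPIV). Among the profiles in $\mathcal S_n$ that some chain supports, select $\hat s$ with the largest $\rho$. Return a chain $\hat h$ that supports $\hat s$.

## 4 Main result: Attainable mean square rates

**Familiar assumptions.** We use versions of the conditions in Meza and Singh (2025). Fix a known radius $R\ge1$. For the lower bounds, $R$ must exceed a constant depending only on $K$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $(K,R)$.

**Assumption 1** (Realizability and closedness). $h^\circ\in\mathcal H$, and $\Pi_k(h_k-h_{k-1})\in\mathcal F_k$ for all $h\in\mathcal H$ and all $k$.

**Assumption 2** (Critical radius). Let $\mathcal G$ consist of $0$, $Y$, $V$, and the members of all function spaces in use. Let $\mathcal D=\{c(g_1-g_2)(g_3-g_4):c\in[0,1],\ g_i\in\mathcal G\}$. With independent Rademacher signs $\sigma$,
$$\mathbb E\sup_{u\in\mathcal D,\ \|u\|\le\delta}\mathbb E_n(\sigma u)\le\delta^2.$$

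**Assumption 3** (Source). $h_k^\circ=(T_k^*T_k)^{\beta_k/2}v_k$ with $\|v_k\|\le R$, for each $k$.

Assumption 3 makes each $h_k^\circ$ the minimal norm solution given $h_{k-1}^\circ$. We bound only the norm of $v_k$, whereas Meza and Singh also place it in the hypothesis space. We consider $\beta_k\le1$, the range over which their rates vary.

**Assumption 4** (Relative well posedness of order $\gamma$). For $k<K$ and $g$ in the span of $\mathcal H_k$,
$$\|\Pi_{k+1}g\|\le R\,\|\Pi_kg\|^{\gamma_k}\|g\|^{1-\gamma_k}.$$

Order zero is no restriction. Order one follows, for some $R$, from the relative well posedness condition of Meza and Singh, by operator monotonicity of the square root.

Let $\mathcal P(s)$ be the set of laws satisfying Assumptions 1–4 with profile $s$. A family of rates indexed by $\mathcal S$ is *attainable* if the following holds for every sequence of function spaces: there is one sequence of estimators which, for each $s\in\mathcal S$, achieves the rate for $s$ in probability, uniformly over $\mathcal P(s)$.

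**The characterization.** For $s=(\beta,\gamma)$, define
$$p_k(s)=w(\beta_k)\prod_{j<k}\{\gamma_j+(1-\gamma_j)w(\beta_j)\}.$$
For two profiles, define $s\sqcap t=(\beta^s\wedge\beta^t,\ \gamma^s\vee\gamma^t)$, with the minimum and maximum taken coordinatewise.

**Theorem 1** (Attainable mean square rates). Let $\mathcal S$ be any set of profiles. The rates $\delta^{\rho(s)}$ are attainable for $\|\hat h_K-h_K^\circ\|$ if and only if
$$\rho(s)\wedge\rho(t)\le p_K(s\sqcap t)\qquad\text{for all }s,t\in\mathcal S. \tag{2}$$
More precisely:

(i) Under (2), for every $s\in\mathcal S$ and $P\in\mathcal P(s)$, Algorithm 1 satisfies $\|\hat h_K-h_K^\circ\|\lesssim\delta^{\rho(s)}$ with probability at least $1-e^{-n\delta^2}$.

(ii) For any $s,t$, there are function spaces and $c>0$ such that every estimator satisfies
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P(s)\cup\mathcal P(t)}P\big\{\|\hat h_K-h_K^\circ\|\ge c\,\delta^{p_K(s\sqcap t)}\big\}\ge\tfrac12 .$$

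A single profile gives our benchmark, the *oracle exponent* $p_K(s)$. Two profiles together behave as if every stage had the worse source exponent and the better link. Unknown relative well posedness is therefore harmless on its own, while unknown source exponents are not.

**Remark 1** (Intuition). Consider the scalar equations $\sigma_1h_1=r_1$ and $\sigma_2h_2=h_1+r_2$, where $r_1$ is known up to $\delta$. Fix $b<1$. Put $x_1=\delta^{w(b)}$, $x_2=\delta^{w(b)^2}$, $\sigma_k=x_k^{1/b}$, and $r_2=-x_1$. If $r_1=\delta$, the solution is $(x_1,0)$, with source exponents $(b,1)$. If $r_1=0$, it is $(0,-x_2)$, with source exponents $(1,b)$. Each solution has one hard stage, but their difference has two.

**The price of adaptation.** Let $\pi(\beta)=\prod_k2w(\beta_k)\in(0,1]$. When $\gamma=0$, the oracle exponent is $2^{-K}\pi(\beta)$.

**Corollary 1** (Adaptation squares $\pi$). One estimator, which uses neither $\beta$ nor $\gamma$, attains the exponent $\pi(\beta)p_K(s)$ at every profile. It also attains the oracle exponent $w(\beta_K)$ whenever $\gamma=(1,\dots,1)$. On the profiles with $\gamma=0$, its guarantee is $2^{-K}\pi(\beta)^2$. If $K\ge2$, every exponent attainable on those profiles that depends only on $\pi(\beta)$ is at most $2^{-K}\pi(\beta)^2$.

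**Corollary 2** (When tuning is free). Fix $\gamma$. The oracle exponent is attainable on $(0,1]^K\times\{\gamma\}$ if and only if $\gamma_k=1$ for all $k<K$.

## 5 Semiparametric inference

We now estimate $\theta^\circ$ with no relative well posedness assumption, so $\gamma=0$. Let $\mathcal Q_k$ and $\mathcal F_k'$ be the mirror images of $\mathcal H_k$ and $\mathcal F_k$, and include them in Assumption 2.

**Assumption 5** (Dual chain). $q^\circ\in\mathcal Q=\prod_k\mathcal Q_k$, and $\Pi_k'(q_k-q_{k+1})\in\mathcal F_k'$ for all $q\in\mathcal Q$ and all $k$. Moreover, $q_k^\circ=(T_kT_k^*)^{\zeta_k/2}v_k'$ with $\|v_k'\|\le R$.

In this section, a profile is $s=(\beta,\zeta)\in[\underline\beta,1]^{2K}$ for some fixed $\underline\beta>0$. The model $\mathcal P(s)$ is defined by Assumptions 1, 2, 3, and 5.

**Bilinear moment.** The orthogonal moment is
$$\psi(h,q)=Vh_K+\sum_{k=1}^Kq_k(h_{k-1}-h_k)=q_1Y+\sum_{k=1}^Kh_k(q_{k+1}-q_k).$$
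By (1), its mean is $\theta^\circ$ if either $h=h^\circ$ or $q=q^\circ$. Write $\psi^\circ=\psi(h^\circ,q^\circ)$.

The exponents of the two chains are
$$p_k(\beta)=\prod_{j\le k}w(\beta_j),\qquad p_k'(\zeta)=\prod_{j\ge k}w(\zeta_j).$$
Let $\omega(s)=p_K(\beta)\vee p_1'(\zeta)$. Call $s$ *primal* if $p_K(\beta)\ge p_1'(\zeta)$, and *dual* otherwise. For two profiles, define
$$\chi(s,t)=\max_{u\in\{s,t\}}\min_k\{p_k(\beta^s\wedge\beta^t)\vee p_k'(\zeta^u)\},$$
$$\chi'(s,t)=\max_{u\in\{s,t\}}\min_k\{p_k'(\zeta^s\wedge\zeta^t)\vee p_k(\beta^u)\},$$
$$\kappa(s,t)=\omega(s)\wedge\omega(t)\wedge\chi(s,t)\wedge\chi'(s,t).$$

By Theorem 1, we cannot select a single best chain. We can, however, keep a short list that contains one. We then calibrate the opposite chain so that the choice within the list matters little. The term $\chi$ measures how much this calibration overfits.

**Algorithm 2** (Adaptive causal parameter). Split the sample into three equal folds, with averages $\mathbb E_1,\mathbb E_2,\mathbb E_3$. Let $\eta=1/(\sqrt n\log n)$.

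1. *List.* On fold 1, compute $\hat{\mathcal H}$ and its mirror image $\hat{\mathcal Q}$. For $s\in\mathcal S_n$, let $\hat{\mathcal H}_s$ be the primal chains that support $(\beta^s,0)$. Let $\hat{\mathcal Q}_s$ be the dual chains that support $(\zeta^s,0)$. Discard $s$ if either set is empty. Otherwise choose $h^s\in\hat{\mathcal H}_s$ and $q^s\in\hat{\mathcal Q}_s$.

2. *Calibrate.* For primal $s$, set $\tilde h^s=h^s$ and find $\tilde q^s\in\hat{\mathcal Q}_s$ such that
$$|\mathbb E_2\{\psi(h^t,\tilde q^s)-\psi(h^s,\tilde q^s)\}|\le\eta$$
for all $t$ that survived step 1. For dual $s$, do the mirror image. Discard $s$ if there is no solution.

3. *Select.* For the remaining $s,t$, let $M_{st}=\mathbb E_3\psi(\tilde h^s,\tilde q^t)$. Keep a primal $s$ if every entry in row $s$ is within $\Lambda_1\delta^{1+\omega(s)}+2\eta$ of $M_{ss}$. Keep a dual $s$ if the same holds for column $s$. Report $M_{ss}$ for the kept profile with the largest $\rho$.

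Rotate the folds cyclically, and let $\hat\theta$ be the average of the three reports. Let $\hat\sigma^2$ be the sample variance of the $n$ values of $\psi$ that enter $\hat\theta$.

**Theorem 2** (Attainable rates for functionals). Let $\mathcal S$ be any set of profiles and $\rho:\mathcal S\to[0,1/2]$. The rates $n^{-\rho(s)}$ are attainable for $|\hat\theta-\theta^\circ|$ if and only if
$$\rho(s)\wedge\rho(t)\le\alpha\{1+\kappa(s,t)\}\qquad\text{for all }s,t\in\mathcal S. \tag{3}$$
Under (3), Algorithm 2 attains them.

**Theorem 3** (Adaptive multiple robustness to ill posedness). Let $\kappa_*=\inf_{s,t\in\mathcal S}\kappa(s,t)$.

(i) If $\alpha(1+\kappa_*)>1/2$, then Algorithm 2 satisfies $\hat\theta=\mathbb E_n\psi^\circ+o_p(n^{-1/2})$ uniformly over $\bigcup_{s\in\mathcal S}\mathcal P(s)$. The coverage of $\hat\theta\pm z_{0.975}\hat\sigma n^{-1/2}$ tends to $0.95$, uniformly over those laws with $\operatorname{var}(\psi^\circ)$ bounded away from zero.

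(ii) If $\alpha(1+\kappa_*)<1/2$, the rate $n^{-1/2}$ is not attainable on $\mathcal S$.

When $K=1$, the definitions give $\kappa(s,t)=\omega(s)\wedge\omega(t)$, so adaptation is free. Two stages are enough to change this.

**Proposition 1** (A negative result). Let $K=2$ and $4/9<\alpha<8/17$. Let $\beta^s=(1,1/3)$, $\beta^t=(1/3,1)$, and $\zeta^s=\zeta^t=(1,1/15)$. Root-$n$ inference is possible on $\mathcal P(s)$ and on $\mathcal P(t)$. The rate $n^{-1/2}$ is not attainable on $\{s,t\}$.

**Proposition 2** (A positive result). One estimator attains, at every profile, the rate
$$n^{-1/2}+\delta^{\,1+\max\{p_K(\beta)\wedge p_1'(\zeta),\ 2^K\omega(s)^2\}}.$$
This is the oracle rate $n^{-1/2}+\delta^{1+\omega(s)}$ whenever $p_K(\beta)=p_1'(\zeta)$.

To illustrate, keep $\beta^s$ and $\beta^t$ from Proposition 1, but take $\zeta^s=\beta^s$ and $\zeta^t=\beta^t$. Then $\kappa_*=1/8$, and Theorem 3 gives valid inference for all $\alpha>4/9$. By Theorem 1 and its mirror image, neither $h_2^\circ$ nor $q_1^\circ$ has a guarantee better than $\delta^{1/16}$ on both profiles. Bounding the bias by $\delta$ times such a guarantee would require $\alpha>8/17$.

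## 6 Discussion

In a nested problem, knowing where the ill posedness lies is information that the data cannot replace. Theorems 1 and 2 measure its value exactly. They also give relative well posedness a second role: besides improving rates, it makes them achievable without knowledge of the source exponents.

The results have limits. The lower bounds concern the general model (1) and worst case function spaces, so a particular causal model or space may allow more. We do not claim that the algorithms are computationally efficient. We leave open source exponents above one, and the exact rates for functionals when $\gamma\neq0$.

## Appendix A. Proof of Theorem 1: Upper bound

We use the interpolation inequality (Engl et al., 1996). For a bounded operator $T$, $|T|=(T^*T)^{1/2}$, and $b\in[0,1]$,
$$\||T|^bg\|\le\|Tg\|^b\|g\|^{1-b}. \tag{4}$$

### A.1 High probability events

**Lemma A.1** (Concentration). Let $\mathbb E_m$ average over $m\in\{n,n/3\}$ observations. With probability at least $1-e^{-m\delta^2}$,
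$$|(\mathbb E_m-\mathbb E)u|\lesssim\delta(\|u\|+\delta)\qquad\text{for all }u\in\mathcal D. \tag{5}$$
On this event, every $u\in\mathcal G-\mathcal G$ satisfies $\|u\|_m+\delta\asymp\|u\|+\delta$. If also $\Pi_ku\in\mathcal F_k$, then $[u]_k+\delta\asymp\|\Pi_ku\|+\delta$.

*Proof.* Let $Z$ be the supremum of $|(\mathbb E_m-\mathbb E)u|$ over $u\in\mathcal D$ with $\|u\|\le\delta$. The class is symmetric, and the expected supremum of a Rademacher sum increases with the number of terms. Hence symmetrization gives $\mathbb EZ\le6\delta^2$.

The class is bounded by 16. Talagrand's inequality (Bousquet, 2002) therefore gives $Z\le2\mathbb EZ+\delta\sqrt{2x/m}+Cx/m$ with probability at least $1-e^{-x}$, for a universal $C$. Take $x=m\delta^2$. If $\|u\|>\delta$, apply the bound to $\delta u/\|u\|\in\mathcal D$. This proves (5).

Applying (5) to $u^2$ gives the first equivalence. Applying it to $uf$ and $f^2$, for $f\in\mathcal F_k$, gives
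$$\mathbb E_m(2uf-f^2)=\|\Pi_ku\|^2-\|f-\Pi_ku\|^2+O\{\delta(\|f\|+\delta)\}.$$
By the AM-GM inequality, the right side is $\lesssim\|\Pi_ku\|^2+\delta^2$ for every $f$. At $f=\Pi_ku$ it is at least $\|\Pi_ku\|^2/2-O(\delta^2)$. ∎

For large $\Lambda_0$, it follows on this event that
$$h^\circ\in\hat{\mathcal H},\qquad \|\Pi_k(h_k-h_{k-1})\|\lesssim\delta\quad\text{for all }h\in\hat{\mathcal H}. \tag{6}$$

### A.2 Supported profiles

Note that $\delta\le\tau_k\le d_k\le3$ for any two chains in $\mathcal H$.

**Lemma A.2** (The truth supports its profile). Let $P\in\mathcal P(s)$. On the event (5), $h^\circ$ supports every profile whose coordinates are within $1/\log n$ of those of $s$.

*Proof.* Fix $\tilde h\in\hat{\mathcal H}$ and put $\Delta_k=\tilde h_k-h_k^\circ$. By (1) and Assumption 1, $\Pi_k\Delta_k=\Pi_k(\tilde h_k-h_{k-1}^\circ)\in\mathcal F_k$. So Lemma A.1 gives $\tau_k\asymp\|\Pi_k\Delta_k\|+\delta$ and $d_k\asymp\|\Delta_k\|+\delta$.

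1. By (6), $\|\Pi_1\Delta_1\|\lesssim\delta$. This is (a).

2. If $\|\tilde h_k\|_m\le\|h_k^\circ\|_m$, then $\|\Delta_k\|_m^2\le-2\mathbb E_m(h_k^\circ\Delta_k)$. By (5), Assumption 3, and (4),
$$d_k^2\lesssim|\langle v_k,|T_k|^{\beta_k}\Delta_k\rangle|+\delta d_k\lesssim\tau_k^{\beta_k}d_k^{1-\beta_k}.$$
Here we used $\delta d_k\le\tau_kd_k\le3\tau_k^{\beta_k}d_k^{1-\beta_k}$. Rearranging gives (b).

3. By (1) and (6), $\|\Pi_{k+1}\Delta_{k+1}\|\le\|\Pi_{k+1}\Delta_k\|+O(\delta)$. Assumption 4 gives (c).

The function $w$ is 1-Lipschitz, and $x^{\pm1/\log n}$ is bounded for $x\in[\delta,3]$. Moving the profile by $1/\log n$ therefore changes only constants, which $\Lambda$ absorbs. ∎

**Lemma A.3** (Two supported profiles). If $h$ supports $s$ and $\tilde h$ supports $t$, then on the event (5),
$$\|h_k-\tilde h_k\|\lesssim\delta^{p_k(s\sqcap t)}\qquad\text{for all }k.$$

*Proof.* Write $s\sqcap t=(\beta,\gamma)$. The quantities $d_k$ and $\tau_k$ are symmetric in the two chains. At stage $k$, apply (b) to the chain with the larger empirical norm. Since $\tau_k\le3$, this gives $d_k\lesssim\tau_k^{w(\beta_k)}$ whichever chain that is.

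Next apply (c) to the chain whose profile has the larger $k$th link exponent. This gives
$$\tau_{k+1}\lesssim\tau_k^{\gamma_k+(1-\gamma_k)w(\beta_k)}.$$
Start from (a), use induction on $k$, and finish with $\|h_k-\tilde h_k\|\lesssim d_k$. ∎

*Proof of Theorem 1(i).* Let $\bar s\in\mathcal S_n$ represent the cube containing $s$. By Lemma A.2, $h^\circ$ supports $\bar s$. Hence $\rho(\hat s)\ge\rho(\bar s)\ge\rho(s)-1/\log n$. By Lemma A.3 and (2),
$$\|\hat h_K-h_K^\circ\|\lesssim\delta^{p_K(\bar s\sqcap\hat s)}\le\delta^{\rho(\bar s)}\lesssim\delta^{\rho(s)}.\qquad∎$$

## Appendix B. Proof of Theorems 2 and 3: Upper bounds

Appendix A and its mirror image apply on fold 1. Let $\operatorname{bias}(h,q)=\mathbb E\psi(h,q)-\theta^\circ$. Subtracting $\mathbb E\psi(h^\circ,q)=\theta^\circ$ gives
$$\operatorname{bias}(h,q)=-\sum_k\langle h_k-h_k^\circ,\ \Pi_k'(q_k-q_{k+1})\rangle .$$
By the mirror image of (6),
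$$|\operatorname{bias}(h,q)|\lesssim\delta\max_k\|h_k-h_k^\circ\|\qquad\text{for all }q\in\hat{\mathcal Q}. \tag{7}$$

**Lemma B.1** (Kept profiles). Let $s\in\mathcal S_n$ represent the cube containing the true profile. With probability tending to one, uniformly over the model, $s$ is kept and every kept $t$ satisfies
$$|M_{tt}-\mathbb E_3\psi^\circ|\lesssim\delta^{1+\kappa(s,t)}+\eta.$$

*Proof.* Work on the event that (5) holds in each fold. By the mirror symmetry, we may assume that $s$ is primal.

1. *Sampling error on the lists.* Lemma A.2 gives $h^\circ\in\hat{\mathcal H}_s$ and $q^\circ\in\hat{\mathcal Q}_s$. By Lemma A.3, every member of every $\hat{\mathcal H}_t$ or $\hat{\mathcal Q}_t$ is within $O(\delta^c)$ of the truth, where $c=w(\underline\beta)^K$. Let $(h,q)$ be a pair of such chains chosen before fold $j$ is used. By Chebyshev's inequality, conditionally on the earlier folds,
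$$|(\mathbb E_j-\mathbb E)\{\psi(h,q)-\psi^\circ\}|\le\eta/2 \tag{8}$$
fails with probability $O(\delta^{2c}\log^2n)$. The size of $\mathcal S_n$ is at most $\lceil\log n\rceil^{2K}$. By a union bound, we may assume (8) on fold 2 for all $h\in\{h^t\}_t\cup\{h^\circ\}$ and $q\in\{q^t\}_t\cup\{q^\circ\}$. We may also assume it on fold 3 for all pairs $(\tilde h^t,\tilde q^u)$. Thus
$$|M_{tu}-\mathbb E_3\psi^\circ-\operatorname{bias}(\tilde h^t,\tilde q^u)|\le\eta. \tag{9}$$

2. *The profile $s$ is kept.* Since $\operatorname{bias}(h,q^\circ)=0$, (8) shows that $q^\circ$ satisfies the calibration constraints for $s$. So $s$ survives step 2. By Lemma A.3 and (7),
$$|\operatorname{bias}(h^s,q)|\lesssim\delta^{1+p_K(\beta^s)}=\delta^{1+\omega(s)}\qquad\text{for all }q\in\hat{\mathcal Q}. \tag{10}$$
By (9) and (10), row $s$ passes step 3 when $\Lambda_1$ is large.

3. *A kept dual profile $t$.* The entry $M_{st}$ lies in row $s$ and column $t$. The column test, (9), and (10) give
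$$|M_{tt}-\mathbb E_3\psi^\circ|\lesssim\delta^{1+\omega(t)}+\delta^{1+\omega(s)}+\eta.$$

4. *A kept primal profile $t$.* Put $G(q)=\psi(h^t,q)-\psi(h^s,q)$, and let $u\in\{s,t\}$ attain the maximum in $\chi(s,t)$. Since $u$ is primal, calibration gives $|\mathbb E_2G(\tilde q^u)|\le\eta$. By (8), $|(\mathbb E_2-\mathbb E)G(q^u)|\le\eta$. Moreover,
$$G(\tilde q^u)-G(q^u)=\sum_k(\tilde q_k^u-q_k^u)\{(h_{k-1}^t-h_{k-1}^s)-(h_k^t-h_k^s)\}.$$
Each product $(\tilde q_k^u-q_k^u)(h_j^t-h_j^s)$, for $j\in\{k-1,k\}$, belongs to $\mathcal D$. Its norm is at most twice the smaller norm of its two factors. Both $\tilde q^u$ and $q^u$ lie in $\hat{\mathcal Q}_u$, and $p_j$ decreases in $j$. So by Lemma A.3, this norm is
$$\lesssim\delta^{\,p_k(\beta^s\wedge\beta^t)\vee p_k'(\zeta^u)}\le\delta^{\chi(s,t)}.$$
Applying (5) on fold 2 now yields $|\mathbb EG(\tilde q^u)|\lesssim\eta+\delta^{1+\chi(s,t)}$. Also,
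$$\operatorname{bias}(h^t,\tilde q^u)=\operatorname{bias}(h^s,\tilde q^u)+\mathbb EG(\tilde q^u).$$
Compare $M_{tt}$ with $M_{tu}$ by the row test, and use (9) and (10):
$$|M_{tt}-\mathbb E_3\psi^\circ|\lesssim\delta^{1+\omega(t)}+\delta^{1+\omega(s)}+\delta^{1+\chi(s,t)}+\eta.\qquad∎$$

*Proof of sufficiency in Theorem 2.* The selected profile $t$ has $\rho(t)\ge\rho(s)$. So (3) gives $\delta^{1+\kappa(s,t)}\le n^{-\rho(s)}$. Passing from the representative $s$ to the true profile costs a factor of at most $e$. Average over the three rotations, and use $\mathbb E_n\psi^\circ-\theta^\circ=O_p(n^{-1/2})$. ∎

*Proof of Theorem 3.* In case (i), the bound in Lemma B.1 is $o(n^{-1/2})$, which gives the expansion. Since $\psi^\circ$ is bounded, the Berry–Esseen theorem gives uniform normality. By step 1 and Lemma A.1, the selected values of $\psi$ are within $O(\delta^c)$ of $\psi^\circ$ in empirical norm. Hence $\hat\sigma^2-\operatorname{var}(\psi^\circ)=o_p(1)$ uniformly, and coverage follows. Case (ii) is the necessity part of Theorem 2, proved next, with $\rho=1/2$. ∎

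## Appendix C. Lower bounds

We first give a general way to turn a pair of finite linear systems into two indistinguishable families of laws. Each lower bound is then a short calculation. Throughout, $D_k=1$, and $\varepsilon\asymp\delta$ is fixed in Lemma C.1.

### C.1 From linear systems to distributions

A *diagram* has the following parts.

- Disjoint sets of nodes $I_k$ and $J_k$, for $k=1,\dots,K$, each with at most three elements. Each node $v$ has a size $\ell_v\in[\varepsilon,1]$ that tends to zero as $n\to\infty$.
- A matrix $L$ with rows indexed by $\bigcup_kI_k$ and columns by $\bigcup_kJ_k$. A row in $I_k$ vanishes outside $J_{k-1}\cup J_k$, where $J_0=\emptyset$.
- A vector $x$ indexed by the columns and a vector $y$ indexed by the rows, with entries in $[-1,1]$.

We allow $L,x,y$ to depend on a sign $\xi\in\{-1,1\}$. Any function of $\xi$ splits uniquely into a visible and a hidden part, $f=f^{\rm vis}+\xi f^{\rm hid}$. Put $r=Lx$ and $a=L^\top y$. We require
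$$|L_{ij}|\le(\ell_i\wedge\ell_j)^2,\quad |L_{ij}^{\rm hid}|\le\varepsilon(\ell_i\wedge\ell_j),\quad |r_i^{\rm hid}|\le\varepsilon\ell_i,\quad |a_j^{\rm hid}|\le\varepsilon\ell_j. \tag{11}$$

The diagram *has exponents* $(\beta,\zeta)$ if two conditions hold.

- Each $j\in J_k$ with $x_j\not\equiv0$ has a *partner* $i\in I_k$. This means that row $i$ vanishes on $J_k\setminus\{j\}$, $|L_{ij}|=\ell_i^2$, and $\ell_j\le\ell_i^{w(\beta_k)}$.
- Each $i\in I_k$ with $y_i\not\equiv0$ has a partner $j\in J_k$. This means that column $j$ vanishes on $I_k\setminus\{i\}$, $|L_{ij}|=\ell_j^2$, and $\ell_i\le\ell_j^{w(\zeta_k)}$.

Two diagrams *match* if they have the same nodes, the same sizes, and the same visible parts of $L$, $r$, and $a$.

**Lemma C.1** (Realization). There are $\varepsilon\asymp\delta$, integers $N$, and a constant $\iota>0$ with the following property. For large $n$, two matching diagrams give two families of $N$ laws and common function spaces such that:

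(i) each law satisfies Assumptions 1, 2, 3, and 5 with the exponents of its diagram;

(ii) under each law, $\theta^\circ=\iota^2(y^\top Lx)^{\rm vis}$;

(iii) the total variation distance between the two uniform mixtures of $n$-fold product laws tends to zero.

*Proof.* The argument has five steps.

1. *The laws.* Add nodes of size one to form $\bar I_k=I_k\cup\{c_k,c_k'\}$ and $\bar J_k=J_k\cup\{b_k,b_k'\}$. Add also $\bar J_0=\{b_0\}$ and $\bar I_{K+1}=\{c_{K+1}'\}$, again of size one. Arrange the layers in the order $\bar J_0,\bar I_1,\bar J_1,\dots,\bar J_K,\bar I_{K+1}$. Every pair $e=\{i,j\}$ in consecutive layers is an edge, with $\ell_e=\ell_i\wedge\ell_j$. Assign weights $m_e$ as follows, giving all other edges weight zero:

   - for $i\in I_k$, weight $L_{ij}$ to $j\in J_k$, weight $-L_{ij}$ to $j\in J_{k-1}$, and weight $r_i$ to $b_{k-1}$;
   - for $j\in J_k$, weight $a_j$ to $c_{k+1}'$;
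   - weight one along the paths $b_0c_1b_1\cdots c_Kb_K$ and $c_1'b_1'\cdots c_K'b_K'c_{K+1}'$.

   By (11), $|m_e|\le6\ell_e^2$ and $|m_e^{\rm hid}|\le\varepsilon\ell_e$. Choose $\iota\le1/12$, depending only on $K$, so that $\iota$ times the number of edges is at most one.

   For $\nu\le N$, define $P_\nu$ as follows. Draw $X$ uniformly from $\{-1,1\}^N$ and set $\xi=X_\nu$. Independently select at most one edge, choosing $e$ with probability $\iota\ell_e^2$. If $e=\{i,j\}$ is selected, draw signs $(\phi_i,\phi_j)$ with probabilities $(1+\varrho_e\phi_i\phi_j)/4$, where $\varrho_e=\iota m_e/\ell_e^2\in[-1/2,1/2]$. Set $\phi_v=0$ at all other nodes. The observed variables are
$$Y=\phi_{b_0},\quad V=\phi_{c'_{K+1}},\quad B_k=(X,(\phi_j)_{j\in\bar J_k}),\quad C_k=(X,(\phi_i)_{i\in\bar I_k}).$$

   Every node has a neighbor of size one, so $\mu_v=\mathbb E\phi_v^2\asymp\ell_v^2$. The marginal laws of $B_k$ and $C_k$ depend neither on $\nu$ nor on the weights. Within a layer, the $\phi_v$ have disjoint supports. For $j$ in a layer next to $\bar I_k$, and $i$ in a layer next to $\bar J_k$, symmetry of the signs gives
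$$\Pi_k\phi_j=\iota^2\sum_{i'\in\bar I_k}\frac{m_{i'j}}{\mu_{i'}}\phi_{i'},\qquad \Pi_k'\phi_i=\iota^2\sum_{j'\in\bar J_k}\frac{m_{ij'}}{\mu_{j'}}\phi_{j'}. \tag{12}$$
Both projections commute with multiplication by functions of $\xi$.

2. *The solutions.* Extend $x$ and $y$ by
$$x_{b_k}=1,\quad x_{b_k'}=\sum_{l<k}\sum_{j\in J_l}a_jx_j,\quad y_{c_k'}=1,\quad y_{c_k}=\sum_{l>k}\sum_{i\in I_l}r_iy_i .$$
Put $h_k^\circ=\sum_{j\in\bar J_k}x_j\phi_j$ and $q_k^\circ=\sum_{i\in\bar I_k}y_i\phi_i$. The sums defining $x_{b_k'}$ and $y_{c_k}$ tend to zero, so these functions are bounded by one for large $n$.

   By (12), the primal equation at $i\in\bar I_k$ reads $\sum_{j\in\bar J_k}m_{ij}x_j=\sum_{j\in\bar J_{k-1}}m_{ij}x_j$. For $i\in I_k$, this is $(Lx)_i=r_i$. At $c_k$ and $c_k'$, it holds by the definition of the extension. The dual equations are the mirror image. Finally,
$$\theta^\circ=\iota^2\,\mathbb E\Big(x_{b_K'}+\sum_{j\in J_K}a_jx_j\Big)=\iota^2\,\mathbb E(a^\top x),$$
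which is (ii).

3. *The source conditions.* Suppose $g=T_k^*f$. By polar decomposition, $g=|T_k|f'$ with $\|f'\|\le\|f\|$. Thus $g=|T_k|^{\beta_k}(|T_k|^{1-\beta_k}f')$. By (4), the element in parentheses has norm at most $\|g\|^{1-\beta_k}\|f\|^{\beta_k}$.

   Apply this to $g=x_j\phi_j$, where $j$ has partner $i$. By (12), we may take $f=x_j\mu_j\phi_i/(\iota^2L_{ij})$, for which $\|f\|\lesssim\ell_j^2/\ell_i$. The source norm is then $\lesssim\ell_j^{1+\beta_k}\ell_i^{-\beta_k}\le1$. The same argument covers $b_k$ and $b_k'$, with partners $c_k$ and $c_k'$. Summing over at most five nodes proves Assumption 3 when $R$ is large. The dual source condition is the mirror image.

4. *Indistinguishability.* Let $P_*$ be the law obtained by replacing every weight by its visible part. It is the same for the two diagrams. We have $dP_\nu/dP_*=1+X_\nu U$, where
$$U=\frac{\varrho_e^{\rm hid}\phi_i\phi_j}{1+\varrho_e^{\rm vis}\phi_i\phi_j}$$
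if $e=\{i,j\}$ is selected, and $U=0$ if no edge is selected. Under $P_*$, $U$ is independent of $X$, and
$$\mathbb E_*U^2\le4\sum_e\iota\ell_e^2(\varrho_e^{\rm hid})^2\le C_0\varepsilon^2,$$
where $C_0$ depends only on $K$. Since $\mathbb E X_\nu=0$ and $\mathbb E X_\nu X_{\nu'}=1_{\nu=\nu'}$, the chi-square divergence of $N^{-1}\sum_\nu P_\nu^n$ from $P_*^n$ equals
$$\frac{(1+\mathbb E_*U^2)^n-1}{N}\le\frac{\exp(C_0n\varepsilon^2)}{N}.$$
Take $N=\lceil\exp(2C_0n\varepsilon^2)\rceil$. As $n\varepsilon^2\to\infty$, both mixtures approach $P_*^n$ in total variation. This proves (iii).

5. *The function spaces.* Let $\mathcal H_k$ and $\mathcal Q_k$ consist of the true functions under the $2N$ laws. Let $\mathcal F_k$ consist of zero and all $\pm\Pi_k(h_k-h_{k-1})$, over all these laws and all $h\in\mathcal H$. Define $\mathcal F_k'$ by the mirror image. Realizability and closedness hold by construction.

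   Now $|\mathcal G|\lesssim N^3$, so $\mathcal D$ is the star hull of $O(N^{12})$ bounded functions. The supremum in Assumption 2 is a maximum over their rescalings to norm at most $\delta$. By Bernstein's maximal inequality, its expectation is
$$\lesssim\delta\sqrt{\log N/n}+\log N/n\lesssim\delta\varepsilon+\varepsilon^2.$$
This is at most $\delta^2$ when $\varepsilon$ is a small enough constant multiple of $\delta$. ∎

Suppose the target is constant within each family, and its two values are a distance $\Delta$ apart. An estimator with error below $\Delta/2$ identifies the family. By (iii), every estimator therefore has error at least $\Delta/2$ with probability at least $1/2-o(1)$ under one of the laws. It remains to construct matching diagrams with separated targets.

Below, $\mathbf e_v$ denotes a coordinate vector, and unspecified entries are zero.

### C.2 Proof of Theorem 1(ii)

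Write $s\sqcap t=(\beta,\gamma)$. Take $I_k=\{i_k\}$ and $J_k=\{j_k\}$, with sizes
$$\ell_{i_1}=\varepsilon,\qquad \ell_{j_k}=\ell_{i_k}^{w(\beta_k)},\qquad \ell_{i_{k+1}}=\ell_{i_k}^{\gamma_k}\ell_{j_k}^{1-\gamma_k}.$$
Then $\ell_{i_k}\le\ell_{i_{k+1}}\le\ell_{j_k}$ and $\ell_{j_k}=\varepsilon^{p_k(s\sqcap t)}$. Set
$$L_{i_1j_1}=\xi\varepsilon^2,\qquad L_{i_kj_k}=-L_{i_kj_{k-1}}=\ell_{i_k}^2\quad(k\ge2).$$
Both diagrams use this $L$ and $y=0$. They differ in $x$:
$$x^s=\sum_{k:\ \beta_k^s\le\beta_k^t}\mathbf e_{j_k},\qquad x^t=-\sum_{k:\ \beta_k^s>\beta_k^t}\mathbf e_{j_k}. \tag{13}$$

The bounds (11) hold. Since $L(x^s-x^t)=\xi\varepsilon^2\mathbf e_{i_1}$ has no visible part, the diagrams match. For $u\in\{s,t\}$, the vector $x^u$ is nonzero only at stages where $\beta_k^u=\beta_k$. At those stages $i_k$ is a partner of $j_k$. So diagram $u$ has primal exponents $\beta^u$, and any dual exponents.

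We check Assumption 4. The span of $\mathcal H_k$ consists of functions $g=z\phi_{b_k}+z'\phi_{j_k}$ with $z,z'\in\mathbb R$. By (12),
$$\|\Pi_kg\|\asymp|z|+|z'|\ell_{i_k},\qquad\|g\|\asymp|z|+|z'|\ell_{j_k},\qquad\|\Pi_{k+1}g\|\lesssim|z|+|z'|\ell_{i_{k+1}}.$$
The definition of $\ell_{i_{k+1}}$ gives Assumption 4 with order $\gamma$. All smaller orders follow because $\|\Pi_kg\|\le\|g\|$.

Thus the two families lie in $\mathcal P(s)$ and $\mathcal P(t)$. Their targets do not depend on $\nu$, and they differ by $\phi_{j_K}$, whose norm is $\asymp\delta^{p_K(s\sqcap t)}$. This proves (ii), and hence the necessity of (2). ∎

**Remark C.1** (Finite support). This obstruction does not need rich function spaces. Drop $X$, set $\xi=1$, and let $\varepsilon$ be a small multiple of $n^{-1/2}$. Each variable then takes at most seven values. Since $\mathbb E_*U=0$, the divergence in step 4 is at most $\exp(C_0n\varepsilon^2)-1$, which is small. So an error of order $n^{-p_K(s\sqcap t)/2}$ occurs with probability bounded away from zero.

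### C.3 Proof of necessity in Theorem 2

It suffices to separate $\theta^\circ$ by a multiple of $\delta^{1+\kappa(s,t)}$ within $\mathcal P(s)\cup\mathcal P(t)$. By symmetry in $(s,t)$ and the mirror symmetry of diagrams, we need only treat the terms $\omega(s)$ and $\chi(s,t)$. We use two building blocks, with sizes capped at some $\lambda\ge\varepsilon^{1/2}$ that tends to zero.

The *primal ladder* for $\beta$ has nodes $i_k\in I_k$ and $j_k\in J_k$, with
$$\ell_{j_k}=\varepsilon^{p_k(\beta)}\wedge\lambda,\qquad\ell_{i_1}=\varepsilon,\qquad\ell_{i_k}=\ell_{j_{k-1}}\ \ (k\ge2).$$
Its entries are $L_{i_kj_k}=\ell_{i_k}^2$ and, for $k\ge2$, $L_{i_kj_{k-1}}=-\ell_{i_k}^2$. The node $i_k$ is a partner of $j_k$ for the exponent $\beta_k$. With $\mathbf x=\sum_k\mathbf e_{j_k}$, these entries contribute $\varepsilon^2\mathbf e_{i_1}$ to $L\mathbf x$.

The *dual ladder* for $\zeta$ has nodes $i_k'\in I_k$ and $j_k'\in J_k$, with
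$$\ell_{i_k'}=\varepsilon^{p_k'(\zeta)}\wedge\lambda,\qquad\ell_{j_K'}=\varepsilon,\qquad\ell_{j_k'}=\ell_{i_{k+1}'}\ \ (k<K).$$
Its entries are $L_{i_k'j_k'}=\ell_{j_k'}^2$ and, for $k<K$, $L_{i_{k+1}'j_k'}=-\ell_{j_k'}^2$. The node $j_k'$ is a partner of $i_k'$ for the exponent $\zeta_k$. With $\mathbf y=\sum_k\mathbf e_{i_k'}$, these entries contribute $\varepsilon^2\mathbf e_{j_K'}$ to $L^\top\mathbf y$.

**The term $\omega(s)$.** Take $\lambda=\varepsilon^{\omega(s)}$, with a primal ladder for $\beta^s$ and a dual ladder for $\zeta^s$. Then $\ell_{j_K}=\ell_{i_1'}=\lambda$. Join the ladders by
$$L_{i_k'j_k}=\varepsilon\lambda\quad(k\ge1),\qquad L_{i_k'j_{k-1}}=-\varepsilon\lambda\quad(k\ge2).$$
These entries satisfy (11), since every $i_k'$ and $j_k$ has size at least $\varepsilon^{1/2}$. They do not touch the rows $i_k$ or the columns $j_k'$, so the partners are preserved.

The two diagrams use $x=\xi\mathbf x$ and $y=\pm\xi\mathbf y$. Then
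$$r=\xi(\varepsilon^2\mathbf e_{i_1}+\varepsilon\lambda\mathbf e_{i_1'}),\qquad a=\pm\xi(\varepsilon^2\mathbf e_{j_K'}+\varepsilon\lambda\mathbf e_{j_K}).$$
Both vectors satisfy (11) and have no visible part. So the diagrams match, and both have exponents $s$. Since $y^\top Lx=\pm\varepsilon\lambda$, the separation is $\asymp\delta^{1+\omega(s)}$.

**The term $\chi(s,t)$.** We may assume $s\ne t$, because $\chi(s,s)\ge\omega(s)$. Take $\lambda=\varepsilon^{\chi(s,t)}$. Use a primal ladder for $\beta^s\wedge\beta^t$, with its first entry changed to $L_{i_1j_1}=\xi\varepsilon^2$. For each $u\in\{s,t\}$, add a dual ladder for $\zeta^u$, with nodes $i_k^u,j_k^u$ and vector $\mathbf y^u$. Both diagrams contain all three ladders.

By the definition of $\chi$, each $u$ has a stage $k_u$ at which both $j_{k_u}$ and $i^u_{k_u}$ have size $\lambda$. It follows that $\ell_{i_k}=\ell_{j_k}=\lambda$ for $k>k_u$. In diagram $u$ only, put the entry $\xi\varepsilon\lambda$ in row $i^u_{k_u}$ and column $j_{k_u}$. Take $x=x^u$ from (13), and
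$$y=\xi\mathbf y^u+\frac{\varepsilon}{\lambda}\sum_{k>k_u}\mathbf e_{i_k}.$$

We verify the requirements in turn.

1. The added entry is hidden and satisfies (11). So $L^{\rm vis}$ is the same in both diagrams.

2. We have $L^{\rm vis}(x^s-x^t)=L^{\rm vis}\mathbf x=0$, so $r^{\rm vis}$ is the same in both. The hidden part of $r$ is at most $\varepsilon^2$ in absolute value at $i_1$, at most $\varepsilon\lambda$ at $i^u_{k_u}$, and zero elsewhere.

3. The vector $a$ telescopes:
$$a=\xi\varepsilon^2\mathbf e_{j_K^u}+\varepsilon\lambda\mathbf e_{j_{k_u}}+\varepsilon\lambda\sum_{k>k_u}(\mathbf e_{j_k}-\mathbf e_{j_{k-1}})=\xi\varepsilon^2\mathbf e_{j_K^u}+\varepsilon\lambda\mathbf e_{j_K}.$$
Its visible part does not depend on $u$, and its hidden part satisfies (11).

4. Where $x^u_{j_k}\neq0$, we have $\beta_k^u=\beta_k^s\wedge\beta_k^t$, so $j_k$ has partner $i_k$. Each $i_k^u$ has partner $j_k^u$. For $k>k_u$, the node $i_k$ has partner $j_k$: column $j_k$ has no other nonzero entry in $I_k$, $L_{i_kj_k}=\lambda^2$, and both nodes have size $\lambda$.

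The diagrams therefore match, and diagram $u$ has exponents $u$. Finally, $y^\top Lx=a^\top x^u=\varepsilon\lambda x^u_{j_K}$, and $x^s_{j_K}-x^t_{j_K}=1$. The separation is $\iota^2\varepsilon\lambda\asymp\delta^{1+\chi(s,t)}$. ∎

## Appendix D. Proofs of propositions and corollaries

We repeatedly use
$$w(b\wedge b')\ge2w(b)w(b'), \tag{14}$$
which holds because $w$ is increasing and at most $1/2$.

*Proof of Corollary 1.* Define $\rho(s)=\inf\{p_K(s\sqcap t):p_K(t)\ge p_K(s)\}$. For any pair of profiles, the one with the smaller $p_K$ verifies (2).

The function $p_K$ increases in $\gamma$. By (14), replacing $\beta_k^t$ with $\beta_k^s\wedge\beta_k^t$ multiplies the $k$th factor of $p_K(t)$ by at least $2w(\beta_k^s)$. Hence $p_K(s\sqcap t)\ge\pi(\beta^s)p_K(t)$, and so $\rho(s)\ge\pi(\beta^s)p_K(s)$.

Suppose $\gamma^s=(1,\dots,1)$ and $p_K(t)\ge p_K(s)$. Then $w(\beta_K^t)\ge p_K(t)\ge w(\beta_K^s)$, so $p_K(s\sqcap t)=w(\beta_K^s)$. Thus $\rho(s)$ is the oracle exponent.

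For the last claim, fix $\pi\in(0,1]$ and solve $2w(b)=\pi$. The vectors $(b,1,1,\dots,1)$ and $(1,b,1,\dots,1)$ both have index $\pi$, while their minimum has index $\pi^2$. Apply (2). ∎

*Proof of Corollary 2.* If every $\gamma_k=1$, then $p_K(s)=w(\beta_K)$ satisfies (2) with equality. If some $\gamma_k<1$, then $p_K$ is strictly increasing in both $\beta_k$ and $\beta_K$. Take $\beta_k^s=1/2$ and $\beta_K^t=1/2$, with all other source exponents equal to one. Then $p_K(s\sqcap t)<p_K(s)\wedge p_K(t)$, so (2) fails. ∎

*Proof of Proposition 1.* Both profiles have $p_2=1/8$ and $(p_1',p_2')=(1/32,1/16)$. So $\kappa(s,s)=\kappa(t,t)=1/8$. The vector $\beta^s\wedge\beta^t$ has $(p_1,p_2)=(1/4,1/16)$. So $\chi(s,t)=1/16$, $\chi'(s,t)=1/8$, and $\kappa(s,t)=1/16$. Apply Theorem 3, noting that $9\alpha/8>1/2>17\alpha/16$. ∎

*Proof of Proposition 2.* Let $\rho_0(s)=\inf\{\kappa(s,t):\omega(t)\ge\omega(s)\}$. Then $\rho=\frac12\wedge\alpha(1+\rho_0)$ satisfies (3). It remains to bound $\kappa(s,t)$ from below when $\omega(t)\ge\omega(s)$.

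For each $u\in\{s,t\}$, the definitions give $\chi(s,t)\ge p_1'(\zeta^u)$ and $\chi'(s,t)\ge p_K(\beta^u)$. Hence $\kappa(s,t)\ge p_K(\beta^s)\wedge p_1'(\zeta^s)$.

If either profile is dual, the same inequality gives $\chi(s,t)\ge\omega(s)$. If both are primal, (14) gives
$$\chi(s,t)\ge p_K(\beta^s\wedge\beta^t)\ge2^K\omega(s)\omega(t)\ge2^K\omega(s)^2.$$
The mirror argument applies to $\chi'$. Since $\omega(s)\le2^{-K}$, we have $\omega(s)\ge2^K\omega(s)^2$. Therefore $\kappa(s,t)\ge2^K\omega(s)^2$ in all cases. ∎

## References

Ai, C. and Chen, X. (2007). Estimation of possibly misspecified semiparametric conditional moment restriction models with different conditioning variables. *Journal of Econometrics*, 141.

Bakushinskii, A. B. (1984). Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. *USSR Computational Mathematics and Mathematical Physics*, 24.

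Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V., and Uehara, M. (2023). Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334.

Cai, T. T. and Low, M. G. (2005). On adaptive estimation of linear functionals. *Annals of Statistics*, 33.

Chen, X., Christensen, T., and Kankanala, S. (2025). Adaptive estimation and uniform confidence bands for nonparametric structural functions and elasticities. *Review of Economic Studies*, 92.

Cui, Y. and Tchetgen Tchetgen, E. J. (2024). Selective machine learning of doubly robust functionals. *Biometrika*, 111.

Dikkala, N., Lewis, G., Mackey, L., and Syrgkanis, V. (2020). Minimax estimation of conditional moment models. *Advances in Neural Information Processing Systems*, 33.

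Dukes, O., Shpitser, I., and Tchetgen Tchetgen, E. J. (2023). Proximal mediation analysis. *Biometrika*, 110.

Engl, H. W., Hanke, M., and Neubauer, A. (1996). *Regularization of Inverse Problems*. Kluwer.

Ghassami, A., Robins, J. M., and Rotnitzky, A. (2025). Debiased ill-posed regression. arXiv:2505.20787.

Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Han, P. and Wang, L. (2013). Estimation with missing data: beyond double robustness. *Biometrika*, 100.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35.

Liu, H. and Gao, C. (2017). Density estimation with contaminated data: minimax rates and theory of adaptation. arXiv:1712.07801.

Meza, I. and Singh, R. (2025). Nested nonparametric instrumental variable regression. arXiv:2112.14249. First version 2021.

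Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3.

Tan, J. and Syrgkanis, V. (2026). Adaptive estimation and inference in conditional moment models via the discrepancy principle. arXiv:2603.01337.

Ying, A., Miao, W., Shi, X., and Tchetgen Tchetgen, E. J. (2023). Proximal causal inference for complex longitudinal studies. *Journal of the Royal Statistical Society, Series B*, 85.
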